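# At High Precision, the Significand Is Almost All You Get: GEMM-Count Bounds for Linear Entrywise Emulation on Floating-Point Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki-type schemes compute a matrix product of $n$-bit integers from low-precision GEMMs. The known general lower bounds on the number of GEMMs credit a format with every value it holds, so an exponent bit counts as much as a significand bit. We show that at high precision it counts far less. Let a format have $b$ bits and a $\mu$-bit significand, and let entries be encoded one at a time by arbitrary tables. For every modulus $m$ above a threshold depending on the format, a product modulo $m$ formed as a weighted sum of GEMMs needs $2\log_2 m/(\mu+O(\log b))$ of them, even with exact accumulators. A scheme that is correct at every inner dimension, with any decoder, needs $(2-o(1))\,n/\mu$ GEMMs when $\log\log n\ll\mu\ll n$, even with an unbounded exponent range. Toom–Cook attains this constant for $n\ll\mu^2/\log\mu$, and an explicit identity attains the order $n/\mu$ throughout that range. Consequently a floating-point format can need a factor of order $b/\log b$ more GEMMs than the integer format of the same width. The results are asymptotic and change no count at FP64.

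## I. Introduction

Ozaki I [2] and II [3] emulate a high-precision matrix product on low-precision matrix units. The fastest units increasingly take floating-point operands, and Ozaki II has been adapted to FP8 [4] and FP4 [5], [6]. Mazumder, Calotoiu and Hoefler [1] place these schemes in one family, where arbitrary tables send each residue to values of the format, and minimize the GEMM count over it.

Their formulation raises the question of what a format's exponent is worth. It is worth something: E4M3 reaches modulus 49 in one GEMM, although its consecutive integers stop at 16 [1]. Where [1] finds a larger exponent range useless, the cause is the accumulator. Its general counting bound allows every bit of a format to carry information, which leaves open that a wide enough accumulator makes floats as good as integers.

We show that it does not, once the precision is high. A fast multiplication scheme stores an operand as a vector that satisfies many linear relations. Vectors of floating-point numbers that satisfy many relations are scarce, except where groups of entries are scaled together. Such groups carry little information for the GEMMs they occupy.

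### A. Contributions

Logarithms are to base 2.

1. A covering theorem for the floating-point vectors in a rational subspace, independent of the exponent range and of the subspace's coefficients (Theorem 1).
2. A lower bound for entrywise schemes that are correct at every inner dimension, whatever their decoder (Proposition 1 and Theorem 2). It is $(2-o(1))\,n/\mu$ when $\log\log n\ll\mu\ll n$, and it holds for infinite alphabets.
3. A lower bound of $2\log m/(\mu+10\log b+26)$ on the rank of every form modulo every sufficiently large $m$ (Theorem 3). It allows GEMMs to be shared among the prime factors of $m$, so at high precision it covers the whole family of [1].
4. An explicit form that matches both bounds up to a constant factor in stated ranges of precision, and the resulting separation of floating-point from integer formats (Theorem 4 and Section VI).

## II. Background

### A. Alphabets

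The binary floating-point numbers with a $\mu$-bit significand and unbounded exponent are
$$F_\mu=\{a2^e : a,e\in\mathbb Z,\ |a|<2^\mu\}.$$
A nonzero member is uniquely $a2^e$ with $a$ odd, and $a$ is its **odd part**. The odd part of $0$ is $0$.

An **alphabet** is a set $S\subseteq F_\mu$ containing $0$ and $1$. As in [1], a hardware format is scaled so that its values are integers. Its **radius** $R$ is then their largest magnitude. E2M1 has $\mu=2$, E4M3 and E2M3 have $\mu=4$, and INT8 has $\mu=7$.

All sums are exact in this paper. A limit on the accumulator only removes schemes, so the lower bounds hold under any such limit.

### B. Forms

Following [1], a **form of rank $r$ modulo $m$** consists of tables $\alpha,\beta:\mathbb Z/m\to S^r$ and integer weights $\lambda_k$ with
$$\sum_{k=1}^r\lambda_k\,\alpha_k(t)\,\beta_k(u)\equiv tu \pmod m\qquad\text{for all }t,u. \tag{1}$$
Applying the tables to each entry of two matrices and issuing $r$ GEMMs gives their product modulo $m$. The least rank is $\operatorname{rank}_S(m)$.

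An Ozaki II **configuration** has one form at each of several pairwise coprime moduli, and its cost $Q$ is the sum of their ranks. By the Chinese Remainder Theorem (CRT), it is a single form of rank $Q$ modulo the product $M$ of the moduli. For operands in
$$T_n=\{t\in\mathbb Z:|t|<2^n\},\qquad n\ge2,$$
and inner dimension $K$, reconstruction requires
$$M>2K(2^n-1)^2\ge K\,2^{2n}. \tag{2}$$

An **error-free form** at precision $n$ has tables $\alpha,\beta:T_n\to S^r$ and rational weights for which (1) is an equality. Integer slicing with all cross products, as in Ozaki I, is such a form, and so is Toom–Cook. These forms account for every decoder that works at all $K$.

**Proposition 1.** *Let $\alpha,\beta:T_n\to S^Q$. Suppose that for every $K$ the $Q$ sums $\sum_{h\le K}\alpha_k(t_h)\beta_k(u_h)$ determine $\sum_{h\le K}t_hu_h$. Then $S$ has an error-free form of rank $Q+1$.*

*Proof.* Let integers $c_{tu}$ satisfy $\sum c_{tu}=0$ and $\sum c_{tu}\alpha_k(t)\beta_k(u)=0$ for all $k$. Their positive and negative parts describe two inputs of equal length with equal outputs, so $\sum c_{tu}\,tu=0$. Hence the function $tu$ lies in the rational span of $1$ and the $\alpha_k(t)\beta_k(u)$. ∎

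## III. Floating-Point Vectors in a Subspace

This section bounds the number of patterns that vectors in $W\cap F_\mu^r$ can have, for a subspace $W\subseteq\mathbb Q^r$. Write $v$ for the 2-adic valuation.

### A. Tight Edges

Take a bipartite graph with an integer $\gamma_{kj}$ on each edge $kj$, where $k$ is on the first side and $j$ on the second. An integer vector $e$ on the vertices gives the edge the **slack**
$$h_{kj}(e)=\gamma_{kj}+e_j-e_k .$$
Call $e$ **feasible** if no slack is negative, and an edge **tight** if its slack is zero. The following lemma is a standard property of dual transportation polyhedra [8], [9].

**Lemma 1.** *(a) Let edge sets $F$ and $F'$ be tight at feasible vectors $e$ and $e'$ respectively, and have the same degree at every vertex. Then $F$ is tight at $e'$. (b) On $r$ vertices, the feasible vectors have at most $8^r$ different sets of tight edges.*

*Proof.* (a) The sum of $h(e')-h(e)$ over an edge set depends only on its degrees. So $\sum_F h(e')=-\sum_{F'}h(e)$. The left side is nonnegative and the right side nonpositive, so both vanish.

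(b) Choose a spanning forest of each tight graph. Its degrees sum to at most $2r$, which leaves at most $\binom{3r}{r}\le 8^r$ degree sequences. If $e$ and $e'$ give the same sequence, (a) makes $e'-e$ constant on each component of the forest of $e$. Every edge tight at $e$ is then tight at $e'$, and the converse holds by symmetry. ∎

An **information set** of $W$ is a set $B$ of coordinates onto which $W$ projects bijectively. It gives equations
$$y_k=\sum_{j\in B}g_{kj}\,y_j\qquad(k\notin B,\ y\in W). \tag{3}$$
Let $G_B$ be the graph with an edge $kj$ wherever $g_{kj}\neq0$, and put $\gamma_{kj}=v(g_{kj})$.

Every $e\in\mathbb Z^r$ is feasible for some $G_B$. Indeed, let $\Delta_B$ be the maximal minors of a generator matrix of $W$, and choose $B$ minimizing $v(\Delta_B)-\sum_{j\in B}e_j$. Cramer's rule gives $g_{kj}=\pm\Delta_{B-j+k}/\Delta_B$, so $h_{kj}(e)\ge0$.

### B. Odd Parts

A vector's odd parts cost about $\mu$ bits per dimension of $W$, whatever its exponents are.

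**Lemma 2.** *If $\dim W=d$, the vectors of $W\cap F_\mu^r$ have at most $2^{(\mu+1)d}\,(16(\mu+1))^r$ different vectors of odd parts.*

*Proof.* Put $\ell=\mu+1$. Write $y_k=a_k2^{e_k}$ with $a_k$ the odd part, taking $e_k=0$ if $y_k=0$. Choose $B$ for which $e$ is feasible. By (3),
$$a_k=\sum_{j\in B} g_{kj}2^{e_j-e_k}a_j\qquad(k\notin B).$$
Each nonzero coefficient is $2^{h_{kj}(e)}$ times a 2-adic unit that depends only on $B$, $k$ and $j$. Since $|a_k|<2^\mu$, the residue of $a_k$ modulo $2^\ell$ determines it. So $a$ is determined by $B$, by its entries on $B$, and by the edges with slack below $\ell$ together with their slacks.

Write $e=\ell e'+f$ with $f\in\{0,\dots,\ell-1\}^r$. Then
$$\lfloor h_{kj}(e)/\ell\rfloor=\lfloor h_{kj}(f)/\ell\rfloor+e'_j-e'_k .$$
So $e'$ is feasible for the edge weights $\lfloor h_{kj}(f)/\ell\rfloor$. Its tight edges are exactly those with $h_{kj}(e)<\ell$, and on them $h_{kj}(e)=h_{kj}(f)\bmod\ell$.

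There are at most $2^r$ choices of $B$ and $\ell^r$ of $f$. Given these, Lemma 1 leaves at most $8^r$ tight graphs. There are at most $2^{\ell d}$ choices of $a$ on $B$. ∎

### C. Blocks

Partition the support of a vector $y$ into **blocks** $J_1,\dots,J_p$. The restrictions $y|_{J_1},\dots,y|_{J_p}$ span a **block space** $P$. A **cell** is a set of vectors that share a support, a partition of it and the resulting block space. Its **defect** is
$$\dim P-\dim(P\cap W),$$
the number of relations that $W$ still imposes on the blocks.

**Theorem 1.** *Let $W\subseteq\mathbb Q^r$ have dimension $d$, and let $1\le c\le r$. Every set $Y\subseteq W\cap F_\mu^r$ splits into at most*
$$2^{(\mu+1)d}\,(16(\mu+1))^r\,(3r/c)^{2r}$$
*cells of defect less than $c$.*

*Proof.* First split $Y$ by odd parts, using Lemma 2. Each class is a cell whose blocks are single coordinates. We show by induction on $p$ that a cell with $p$ blocks and fixed odd parts splits into at most $(3r/c)^{2p}$ cells of defect less than $c$.

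Suppose its defect is $c'\ge c$. Fix a member $y^0$ and use the basis $y^0|_{J_i}$ to identify $P$ with $\mathbb Q^p$. Since the odd parts agree, every member becomes a vector $(2^{e_1},\dots,2^{e_p})$.

For each member choose an information set $B$ of $P\cap W$ for which $e$ is feasible. For each of the $c'$ indices $k\notin B$, equation (3) reads $1=\sum_jg_{kj}2^{e_j-e_k}$, so some edge at $k$ is tight. Choose one such edge for each $k$, forming a set $F$.

Group the members by $B$ and the degrees of $F$. The degrees are $1$ off $B$ and sum to $c'$ on $B$, so the number of groups is at most
$$\binom p{c'}\binom{p-1}{c'}\le(3r/c)^{2c'}.$$
By Lemma 1(a), the set $F$ of one member is tight for all members of its group. Thus $e_k-e_j$ is constant on the group for each $kj\in F$. Merging block $k$ into block $j$ along these edges makes the group a cell with $p-c'$ blocks, and the induction hypothesis applies. ∎

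## IV. Lower Bounds on the GEMM Count

For $b\ge\mu+1$, define the **effective width**
$$\mu^*=\mu+10\log b+26 .$$

### A. Error-Free Forms

With an unbounded exponent, counting the values of $S$ gives nothing. Counting the operands that a short sum can reach takes its place.

**Lemma 3.** *For any rationals $c_1,\dots,c_k$, at most $2^{(\mu+3+3\log n)k}$ members of $T_n$ equal $\sum_i c_is_i$ with all $s_i\in F_\mu$.*

*Proof.* For $k>n$ the bound exceeds $|T_n|$, so let $k\le n$. Fix the odd parts, in at most $2^{(\mu+1)k}$ ways. Let $N(j)$ be the largest number, over all rational coefficients, of $t\in T_n$ of the shape $c_0+\sum_{i=1}^jc_i2^{e_i}$. Then $N(0)=1$. For $1\le j\le n$, let $\tau$ be the largest magnitude of a nonconstant term. There are three cases.

1. If $\tau<1/(2n)$, then $|t-c_0|<1/2$, which allows one $t$.
2. Suppose case 1 fails and a second nonconstant term has magnitude at least $\tau/(2n)$. There are at most $n^2(\log n+2)$ choices of the two terms and the difference of their exponents. Each choice combines them into one term.
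3. Otherwise $\tau/2\le|t-c_0|\le3\tau/2$. Then $\tau$ lies in $[1/(2n),\,2^{n+3}]$ if $|c_0|\le2^{n+1}$, and in $[|c_0|/3,\,3|c_0|]$ if not. There are at most $n(n+\log n+5)$ choices of the largest term and its exponent. Each choice absorbs it into $c_0$.

Adding the cases gives $N(j)\le4n^3N(j-1)$ for $n\ge2$. ∎

**Theorem 2.** *Let $S\subseteq F_\mu$. Take $b=\mu+3+3\log n$ or, if $S$ is finite, any $b\ge\max\{\mu+1,\log|S|\}$. Every error-free form over $S$ at precision $n$ has rank*
$$r\ \ge\ \frac{2n}{\mu^*+2b^2/n}-1 .$$

*Proof.* For either choice of $b$:

$(\ast)$ a linear combination of $k$ values from $S$, with fixed coefficients, takes at most $2^{bk}$ values in $T_n$.

We may assume that no weight is zero and that $r<2n$. Let $V$ and $W$ be the spans of $\alpha(T_n)$ and $\beta(T_n)$. The pairing $\langle x,y\rangle=\sum\lambda_kx_ky_k$ is nondegenerate on $\mathbb Q^r$ and has rank one on $V\times W$. Hence $\dim V+\dim W\le r+1$, and by symmetry we may take $d=\dim W\le(r+1)/2$.

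Put $\psi(y)=\langle\alpha(1),y\rangle$. Then $\psi(\beta(u))=u$, and $\langle\alpha(t),y\rangle=t\,\psi(y)$ for all $y\in W$. If $\psi(y)\ne0$, this expresses every $t$ as a fixed combination of the $\alpha_k(t)$ with $k$ in the support of $y$. By $(\ast)$,
$$y\in W,\ \psi(y)\neq0\quad\Longrightarrow\quad|\operatorname{supp}y|\ge\delta:=n/b. \tag{4}$$
In particular $\delta\le r$.

Set $w=\min\{b,\delta\}$ and $c=\lfloor\delta/w\rfloor$. Then $1\le c\le r$ and $c\ge n/(2b^2)$, so $3r/c\le12b^2$. Apply Theorem 1 to $Y=\beta(T_n)$.

In a cell, call a block **light** if it has fewer than $w$ coordinates and **heavy** otherwise. Let $P_0\subseteq P$ be spanned by the light blocks. The space $P_0\cap W$ has codimension less than $c$ in $P_0$, so it has a basis of vectors that each meet at most $c$ blocks. Each such vector has fewer than $cw\le\delta$ nonzero entries. By (4), $\psi$ vanishes on $P_0\cap W$.

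On the cell, $u=\psi(\beta(u))$ is therefore a fixed combination of one coordinate from each heavy block. There are at most $r/w$ heavy blocks, so by $(\ast)$ the cell has at most $2^{br/w}\le2^{r(1+b^2/n)}$ members. Since $|Y|\ge2^n$,
$$n\le\frac{(\mu+1)(r+1)}2+r\Bigl(\log(16b)+2\log(12b^2)+1+\frac{b^2}n\Bigr).$$
Doubling gives $2n\le(r+1)(\mu^*+2b^2/n)$. ∎

### B. Forms Modulo Any Large Modulus

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $S\subseteq F_\mu\cap\mathbb Z$ have radius $R$, and let $b\ge\max\{\mu+1,\log|S|\}$. For every $m$ with $\log m\ge(bR)^{Cb^3}$,*
$$\operatorname{rank}_S(m)\ \ge\ \frac{2\log m}{\mu^*}.$$

Two difficulties are new. The relations now hold only modulo $m$, while Theorem 1 needs rational ones. Also, (4) fails, because a vector supported on one CRT channel is sparse. We handle both by passing to lattices of small determinant.

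For a lattice $\Lambda\subseteq\mathbb Z^r$, let $\det\Lambda$ be its covolume in its span. We use two elementary facts.

- **(L1)** For a nonzero integer vector $a$, $\det(\Lambda\cap a^\perp)\le\|a\|\det\Lambda$. In particular, setting coordinates to zero does not increase the determinant.
- **(L2)** The projection of $\Lambda$ onto an information set $B$ has index at most $\det\Lambda$ in $\mathbb Z^B$.

We also use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [7]. *If a lattice $L$ of rank at most $r$ has $\det L'\ge1$ for all sublattices $L'$, then $\sum_{y\in L}\exp(-\pi\sigma^2\|y\|^2)\le3/2$ for $\sigma=10(\log r+2)$.*

**Lemma 4.** *Let $Y\subseteq\mathbb Z^r\cap[-R,R]^r$ be nonempty. The lattice $L$ it generates has a sublattice of determinant at most $(R\sigma^2)^rR\sqrt r$ that contains at least $\frac23\exp(-\pi r/\sigma^2)\,|Y|$ members of $Y$.*

*Proof.* Put $A=R\sigma^2$. Choose a sublattice $L_0$ minimizing $\det L_0/A^{\operatorname{rank}L_0}$, where the zero lattice has value $1$. Then $L_0$ is primitive in $L$, and $\det L_0\le A^r$.

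Project $L$ orthogonally to $L_0$. By minimality, every rank-$k$ sublattice of the image has determinant at least $A^k$. The members of $Y$ project to vectors of length at most $R\sqrt r$. After scaling by $1/A$, the reverse Minkowski theorem allows at most $\frac32\exp(\pi r/\sigma^2)$ such vectors. So some coset $y^0+L_0$ with $y^0\in Y$ holds the stated share of $Y$. Take the sublattice $L_0+\mathbb Zy^0$. ∎

*Proof of Theorem 3.* In this proof $n=\log m$. Take a form of rank $r$. We may assume $r\le2n$, and $r\ge n/b$ because $\beta$ is injective. Put
$$\varepsilon=\frac{\log R+\log\log n}{\log n},\qquad \eta=b\varepsilon r\ge\frac n{\log n}.$$
The hypothesis makes $b^3\varepsilon$ as small as we wish when $C$ is large. All implied constants are absolute.

Write $\theta_k=\lambda_k/m\in\mathbb Q/\mathbb Z$ and $\langle x,y\rangle=\sum\theta_kx_ky_k$, so that
$$\langle\alpha(t),\beta(u)\rangle=tu/m. \tag{5}$$

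*Step 1: remove weights of small order.* Let $q=\operatorname{lcm}(1,\dots,\lfloor\sqrt n\rfloor)=2^{O(\sqrt n)}$. Call an element of $\mathbb Q/\mathbb Z$ **small** if it is nonzero and has order at most $\sqrt n$. For each $k$, the element $q^i\theta_k$ is small for at most one $i\ge0$. So for some $i\le\log n$, at most $r/\log n$ of these elements are small.

Multiply all weights by $q^i$, and replace both tables by zero wherever the weight becomes zero. The right side of (5) becomes $\kappa tu/m'$, with $m'=m/\gcd(m,q^i)$ and $\kappa$ coprime to $m'$. Restrict $t$ and $u$ to $[0,m')$, relabel $\kappa t$ as $t$, and rename $m'$ as $m$. Then (5) holds again, now with
$$n-O(\eta)\le\log m\le n .$$

*Step 2: pass to lattices.* Apply Lemma 4 to $\alpha(\mathbb Z/m)$ and to $\beta(\mathbb Z/m)$. This gives lattices $\Lambda_X$ and $\Lambda_Y$, each containing at least $2^{n-O(\eta)}$ table vectors. Both have determinant at most $D$, where $\log D=O(\varepsilon r\log n)$. With $\chi(y)=\langle\alpha(1),y\rangle$, equation (5) gives
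$$\langle\alpha(t),y\rangle=t\,\chi(y)\qquad(t\in\mathbb Z/m,\ y\in\Lambda_Y). \tag{6}$$
So the vectors of $\Lambda_X$ induce at most $m$ characters of $\Lambda_Y$.

*Step 3: bound the ranks.* Let $d_X$ and $d_Y$ be the two ranks, and let $J$ be an information set of $\Lambda_Y$. The vectors of $\Lambda_X$ that vanish outside $J$ form a lattice $\Lambda_X'$. It has an information set $I\subseteq J$, with $|I|\ge d_X+d_Y-r$. The vectors of $\Lambda_Y$ that vanish on $J\setminus I$ form a lattice $\Lambda'_Y$, also with information set $I$.

On $\Lambda'_X\times\Lambda'_Y$ the pairing is $\sum_{k\in I}\theta_kx_ky_k$. On $\mathbb Z^I\times\mathbb Z^I$ this expression induces $\prod_{k\in I}\operatorname{ord}\theta_k$ characters. By (L1) and (L2), restricting it to the two lattices divides that number by at most $D^2$. Hence
$$\prod_{k\in I}\operatorname{ord}\theta_k\le mD^2 .$$
No weight in $I$ is zero, and all but $r/\log n$ of them have order above $\sqrt n$. Therefore $|I|=O(\eta)$. By symmetry we may assume
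$$d_Y\le r/2+O(\eta).$$

*Step 4: split into pieces.* Let $Y$ be the set of table vectors in $\Lambda_Y$, and let $W$ be the span of $\Lambda_Y$. Apply Theorem 1 with $c=\lceil r/b^2\rceil$. Call a block light if it has fewer than $b$ coordinates, and heavy otherwise. Split each cell by the value of one coordinate in each heavy block. This makes at most $|S|^{r/b}\le2^r$ **pieces** per cell.

*Step 5: bound a piece.* We claim that every piece $Y'$ satisfies
$$\log|Y'|\le r+O(b^2\eta). \tag{7}$$

Differences of members of $Y'$ lie in $\Lambda'=\Lambda_Y\cap P_0$, where $P_0$ is spanned by the light blocks. Let $m_1$ be the order of $\chi$ on $\Lambda'$. It divides $m$, and $m_1\ge|Y'|$ because $\chi(\beta(u))=u/m$.

The space $P_0$ is cut out by at most $r$ equations $y_k=0$ or $y^0_ly_k-y_k^0y_l=0$, with $y^0\in Y'$. By (L1), $\det\Lambda'\le D':=(2R)^rD$. Write the integer points of $P_0$ as $\sum_jz_jp_j$, where $p_j$ is the primitive integer vector spanning light block $j$. Passing to the coordinates $z_j$ does not increase determinants.

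Choose an information set $B$ of $\Lambda'$ in these coordinates. It omits fewer than $c$ light blocks. Let $H$ be the group of all $\zeta\in(\mathbb Q/\mathbb Z)^B$ for which $\sum_{j\in B}\zeta_jz_j$ is a multiple of $\chi$ on $\Lambda'$. By (L2), $|H|\le mD'$.

Build a set $B_1\subseteq B$, starting from the empty set. While the subgroup of $H$ vanishing on $B_1$ is not killed by $q$, one of its elements has a coordinate of order above $\sqrt n$. Add that coordinate to $B_1$, which shrinks the subgroup by a factor above $\sqrt n$. The process stops with
$$|B_1|\le 2\log(mD')/\log n=O(\eta),$$
and then $q$ kills every element of $H$ that vanishes on $B_1$.

Let $Z$ be the set of coordinates in the light blocks that are outside $B$ or in $B_1$. Then $|Z|\le b(c+|B_1|)$. Suppose $\alpha(t)$ and $\alpha(t')$ agree on $Z$, and put $\zeta_j=\langle\alpha(t)-\alpha(t'),p_j\rangle$. By (6),
$$(t-t')\chi=\sum_{j\in B}\zeta_jz_j\quad\text{on }\Lambda'.$$
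So $\zeta$ lies in $H$ and vanishes on $B_1$. It follows that $m_1$ divides $q(t-t')$.

The restriction of $\alpha$ to $Z$ therefore takes at least $m_1/q$ values. This gives $|Y'|\le m_1\le q\,2^{b|Z|}$, which is (7).

*Step 6: count.* Multiplying the number of cells, the pieces per cell and the size of a piece gives
$$n\le\frac{(\mu+1)r}2+r\log(16b)+2r\log(3b^2)+2r+O(b^2\eta).$$
Hence $2n\le r\,(\mu+10\log b+20+O(b^3\varepsilon))$, which is at most $r\mu^*$ when $C$ is large. ∎

## V. An Explicit Form

The matching construction uses only the integers of magnitude below $2^\mu$. It starts from CRT and computes the reconstruction's quotient by further products, so no reduction is left for the decoder. Put $\mu_0=\mu$ and $\mu_{j+1}=2^{\mu_j}$.

**Theorem 4.** *Let $S$ contain every integer of magnitude below $2^\mu$. For $j\ge0$ and $\mu\le n\le5\mu_j+80$, there is an error-free form at precision $n$ with integer weights and rank at most $170\cdot20^j\,n/\mu$. It gives a form modulo every $m\le2^n$.*

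*Proof.* Let $\rho(n)$ be the least rank with integer weights. We first show that
$$\rho(n)\le(3n/\ell+2)\,\rho(4\ell)\qquad\text{for integers }\ell\ge\log n+3. \tag{8}$$

For integers $x>1$ there are more than $x/(3\ln 2x)$ primes between $x$ and $2x$ [16]. So we can choose $\lceil2n/\ell\rceil$ primes $m_i$ between $2^\ell$ and $2^{\ell+1}$. Their product $M$ exceeds $2^{2n}$.

Write $t=\sum_{h<\lceil n/\ell\rceil}t_h2^{\ell h}$ with $|t_h|<2^\ell$, and put $c_{ih}=2^{\ell h}\bmod m_i$. Define
$$x_i=\sum_hc_{ih}t_h,\qquad y_i=u\,(M/m_i)^{-1}\bmod m_i,\qquad g_h=\frac{2^{\ell h}u}M-\sum_i\frac{c_{ih}y_i}{m_i}.$$
By CRT, $u/M-\sum_iy_i/m_i$ is an integer, so each $g_h$ is an integer. Summing $t_hg_h$ over $h$ gives
$$tu=M\sum_ht_h\,g_h+\sum_i\frac M{m_i}\,x_i\,y_i .$$
Here $t_h$ and $x_i$ depend only on $t$, while $g_h$ and $y_i$ depend only on $u$. All have magnitude below $2^{4\ell}$, because $|2^{\ell h}u|<M$ and $8n\le2^\ell$. Applying a form at precision $4\ell$ to each product proves (8).

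Now induct on $j$. For $j=0$ we have $n\le85\mu$, and schoolbook multiplication has rank $\lceil n/\mu\rceil^2\le170n/\mu$.

For $5\mu_j+80<n\le5\mu_{j+1}+80$, take $\ell=\max\{\lceil\mu/4\rceil,\lceil\log n\rceil+3\}$. Then $\mu\le4\ell\le5\mu_j+80<n$. By (8) and the induction hypothesis,
$$\rho(n)\le\frac{5n}\ell\cdot170\cdot20^j\,\frac{4\ell}\mu=170\cdot20^{j+1}\frac n\mu .$$

The weights are integers, so reducing the identity modulo $m$ gives the last claim. ∎

## VI. Instantiation

### A. Unbounded Exponent Range

**Corollary 1.** *Over $F_\mu$, the least rank of an error-free form at precision $n$ is:*

1. *$\Theta(n/\mu)$ whenever $\log\log n\le\mu\le n$;*
2. *at least $(2-o(1))\,n/\mu$ as $\mu\to\infty$ with $\log\log n=o(\mu)$ and $\mu=o(n)$;*
3. *$(2+o(1))\,n/\mu$ if also $n=o(\mu^2/\log\mu)$.*

*The upper bounds use only integers of magnitude below $2^\mu$.*

*Proof.* The lower bounds are Theorem 2 with $b=\mu+3+3\log n$. Theorem 4 with $j=2$ gives the first upper bound.

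For the last, use Toom–Cook [15] with $d$ limbs of $\mu-\lceil d\log d\rceil$ bits, evaluated at the $2d-1$ integers of magnitude below $d$. The values stay below $2^\mu$ in magnitude, and $d=(1+o(1))\,n/\mu$ limbs suffice. ∎

By Proposition 1, the same counts hold for entrywise schemes with arbitrary decoders that are correct at every $K$.

### B. Ozaki II on Floats and Integers

**Corollary 2.** *With $S$ and $b$ as in Theorem 3 and $n\ge n_0:=(bR)^{Cb^3}$, every Ozaki II configuration for $n$-bit operands has*
$$Q\ \ge\ \frac{4n+2\log K}{\mu+10\log b+26},$$
*whatever its moduli, forms and accumulators.*

*Proof.* Apply Theorem 3 to the product $M$ of the moduli and use (2). ∎

Consider now an IEEE-style format of $b$ bits with subnormals and a $\mu$-bit significand. It has $b-\mu\ge2$ exponent bits. After scaling, it contains all integers of magnitude below $2^\mu$, and $\log R\le2^{b-\mu}+\mu$.

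**Corollary 3.** *Fix $j\ge4$. Let $\mu$ be large and $b\le2^\mu$. Then $n_0\le\mu_4$. For $n_0\le n\le\mu_j$ and $K\le2^n$, the least cost of a configuration with exact sums is $\Theta(n/\mu)$ on this format and $\Theta(n/b)$ on the $b$-bit integer format. The constants depend only on $j$.*

*Proof.* For large $\mu$ we have $\log\log n_0\le2b\le\mu_2$, so $n_0\le\mu_4$. The lower bounds are Corollary 2 and the count $M\le2^{bQ}$. For the upper bounds take the single modulus $2^{3n+1}$, and apply Theorem 4 with significand widths $\mu$ and $b-1$. ∎

The floating-point format thus needs a factor $\Theta(b/\mu)$ more GEMMs in this range. At $b=2^\mu$ the factor is $\Theta(b/\log b)$.

*Example 1.* Theorem 3 needs some threshold on $m$. Let $m=3^k$ and $S=\{0\}\cup\{2^e:0\le e<m\}$, so that $\mu=1$. Since $2$ generates the units modulo $3^k$, every class is a power of two or a power of two plus one. Schoolbook multiplication gives $\operatorname{rank}_S(m)\le4$, while $2\log m/\mu^*$ tends to infinity with $k$.

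## VII. Related Work

### A. The Ozaki Schemes

Forms and $\operatorname{rank}_S(m)$ are due to [1]. That paper gives a counting bound with denominator $\log|S|$. At a prime $p$ it gives the bound $2N_S(p)-1$, where $N_S(p)$ is the number of weighted values needed to reach every class. The dimension inequalities in Section IV are counterparts of that bound. Its finite searches do detect the gaps of E2M1, on a stated range of moduli.

AWE [6] exhibits composite moduli whose prime factors share a GEMM. Bounds at primes therefore cannot simply be added, which is why Theorem 3 treats $m$ as a whole.

Uchino, Ozaki and Imamura [4] observe that their FP8 scheme leaves the exponent field essentially unused. Our bounds concern all tables, including those that use it. We know of no earlier lower bound for these schemes that exceeds counting by an unbounded factor.

### B. Valuations and Unit Equations

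Lemma 1 comes from the theory of transportation polyhedra and tropical convexity [8], [9]. The choice of information set in Section III-A is the optimal basis of a valuated matroid [10], and tight graphs are closely related to the cells of tropical linear spaces [11].

For $\mu=1$, Section III concerns linear equations in a multiplicative group. Evertse, Schlickewei and Schmidt [12] bound the nondegenerate solutions of one such equation. Evertse [13] covers them by exponentially many subspaces for all but finitely many classes of coefficients. Theorem 1 is confined to powers of two. It holds for every system of equations, allows significands, and charges for them by the dimension of the solution space.

### C. Codes and Residue Arithmetic

Reading a multiplication algorithm as a code of large distance, as in (4), goes back to Lempel and Winograd [14]. Lemma 4 combines [7] with the canonical filtration of a lattice used there. The identity in Section V builds on the explicit CRT [17] and on residue conversion by a matrix of powers [18].

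## VIII. Limitations

### A. No New Count at FP64

The additive term in $\mu^*$ exceeds the exponent width of every current format, and the threshold of Theorem 3 is far above FP64. The certificates of [1] are not improved. The theorem says nothing between its threshold and the small moduli of Example 1.

### B. Exact Accumulators

A narrow accumulator already restricts the usable exponent range, as [1] shows. What our lower bounds add is that, at high precision, widening it recovers at most logarithmically many bits. The upper bounds assume exact sums and ignore the cost of encoding and decoding.

### C. Entrywise Tables and Linear Decoders

The bounds cover weighted sums modulo an integer, and arbitrary decoders that are correct at every $K$. They do not cover other decoders at one fixed $K$, or encodings that mix several entries.

### D. Remaining Gaps

We do not know whether the $\log b$ term is necessary. For a fixed format and $n\to\infty$, Theorem 4 exceeds the lower bounds by a factor $2^{O(\log^* n)}$.

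## IX. Conclusion

At high precision, a linear entrywise scheme needs about as many GEMMs as the bound for an integer format with $\mu+O(\log b)$ bits demands, however wide its accumulators are. In the ranges of Section VI, schemes that ignore the exponent are optimal up to a constant factor. Among error-free forms, Toom–Cook is optimal to leading order when $\mu\ll n\ll\mu^2/\log\mu$, even against an unbounded exponent range.
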